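# Exact Guides for Submodular Maximization Subject to a Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

The practical 0.385-approximation of Tukan, Mualem and Feldman is steered by a *guide*: a set $S$ with $f(S\cup T)+f(S\cap T)\le(2+\varepsilon)f(S)$ and $f(S\cap T)\le(1+\varepsilon)f(S)$ for all feasible $T$. Local search finds a guide at a cost proportional to $1/\varepsilon$. However, the analysis needs the two inequalities only on average. We ask whether a random guide can be exact, and show that it can. Given a value oracle for a submodular function with $B$-bit integer values on $n$ elements, we compute in expected time $\mathrm{poly}(n,B)$ a lottery over at most $2n+1$ feasible sets that satisfies both inequalities in expectation with $\varepsilon=0$. For real values, error $\varepsilon$ costs $\mathrm{poly}(n,\log\frac1\varepsilon)$. In contrast, a single set requires $\Omega(\min\{1/(\varepsilon n^3),2^{n/8}\})$ queries. Our main tool is a search procedure for rapidly mixing Markov chains. For an arbitrary $B$-bit function, it finds a state that is at least as good as the average of its neighbors.

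## 1 Introduction

Many selection tasks ask for at most $k$ items from a ground set $\mathcal N$ of size $n$, where an item is worth less when more has already been selected. Such objectives are *submodular*: $f(A\cup\{u\})-f(A)\ge f(A'\cup\{u\})-f(A')$ whenever $A\subseteq A'$ and $u\notin A'$. We call a set *feasible* if its size is at most $k$.

For non-negative objectives that need not be monotone, Random Greedy achieves the ratio $1/e$ [9]. Buchbinder and Feldman obtained $0.385$ [7] and $0.401$ [8] by steering a greedy process away from a local optimum. Aggarwal and Lu [1] recently reached $4/9-\varepsilon$, and ratios above $0.471$ are unattainable with polynomially many queries [1, 12].

Tukan, Mualem and Feldman [19], and independently Chen et al. [11], made the steering combinatorial. The procedure Fast-Local-Search of [19] stops at a set $S$ that passes a test on sums of marginal values. The test implies that, for every feasible $T$,

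$$f(S\cup T)+f(S\cap T)\le(2+\varepsilon)f(S),\qquad f(S\cap T)\le(1+\varepsilon)f(S).\tag{1}$$

We call such a feasible set an *$\varepsilon$-guide*. The number of iterations is linear in $1/\varepsilon$, as it is in later local searches of this kind [10]. One expects to pay such a price, since exact local optima of submodular functions require exponentially many queries [5].

Yet the approximation analysis of [19] is linear in the quantities appearing in (1), so these inequalities need to hold only in expectation. This suggests a question that, to our knowledge, has not been asked.

> *Is the error $\varepsilon$ inherent in the inequalities (1), or is it only the price of asking one set to satisfy them?*

### 1.1 Our contribution

We show that it is the price of asking for one set.

- **An exact lottery can be found in polynomial time** (Theorem 3.3). It satisfies (1) in expectation with $\varepsilon=0$, for all feasible $T$ simultaneously. Each of its sets is at least as good as a given starting solution. For real-valued objectives, the dependence on the accuracy improves from $1/\varepsilon$ to $\mathrm{polylog}(1/\varepsilon)$ (Corollary 4.1).
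- **A single set cannot** (Theorem 4.2). The linear dependence on $1/\varepsilon$ is necessary, up to factors polynomial in $n$, until it becomes exponential in $n$.
- **The underlying search needs no submodularity** (Theorem 3.1). For example, given any $B$-bit function on the hypercube, it finds a vertex no worse than the average of its neighbors using $O(Bn^2\log n)$ expected queries. Finding a vertex no worse than each neighbor takes exponentially many [2].

These results concern the accuracy of the guide. They do not improve the worst-case approximation ratio, and for constant $\varepsilon$ the procedure of [19] is faster.

**Remark.** The closest earlier work is on equilibrium computation. Our outer loop is the "ellipsoid against hope" method of Papadimitriou and Roughgarden [17], in the exact form of Jiang and Leyton-Brown [15]. Zhang et al. [20] extended that method to variational inequalities in expectation. Applied to set functions, these methods need expectations under product distributions to exponential precision, which sampling from a value oracle does not supply.

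The obstacle is real. Hart and Nisan [14] proved that exact correlated equilibria of black-box games need exponentially many queries, even with randomization. Their hard problem is to find a hypercube vertex at which the players' gains from switching sum to at most zero. Our new ingredient shows that this problem is easy when the gains are differences of a single function. We also construct a chain that makes this applicable under a cardinality constraint.

## 2 Preliminaries

We write $S+u$ for $S\cup\{u\}$, $S-u$ for $S\setminus\{u\}$, and $x(A)$ for $\sum_{u\in A}x_u$. A function is *$B$-bit* if its values lie in $\{0,1,\dots,2^B\}$, where $B\ge1$ is given. We assume $1\le k\le n$.

Let $\partial_uf(S)=f(S+u)-f(S-u)$. Submodularity gives

$$f(S\cup T)-f(S)\le\sum_{u\in T\setminus S}\partial_uf(S),\qquad f(S\cap T)-f(S)\le-\sum_{v\in S\setminus T}\partial_vf(S).\tag{2}$$

Inside the algorithm we add to $\mathcal N$ a total of $k$ dummy elements that never affect $f$. They are deleted from the output. Define

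$$Q=\{(x,\rho): x\in[0,1]^{\mathcal N},\ x(\mathcal N)=k,\ \rho\in\mathbb R_{\ge0}^{\mathcal N}\},$$

$$\Delta_{x,\rho}(S)=\sum_{u\notin S}x_u\,\partial_uf(S)-\sum_{v\in S}(1-x_v+\rho_v)\,\partial_vf(S).$$

For fixed $S$, this expression is affine in $(x,\rho)$. The stopping test of [19] says that $\Delta_{x,0}(S)\le\varepsilon f(S)$ whenever $(x,0)\in Q$. The vector $\rho$ will give us the second inequality of (1).

## 3 Method

Local search looks for one set that passes the test for all $x$. We instead answer one pair $(x,\rho)$ at a time, and then mix the answers. There are three steps.

1. **Restarted walks (Section 3.1).** In any chain that quickly forgets its starting point, we find a state where the objective has non-positive drift.
2. **The pool chain (Section 3.2).** For each $(x,\rho)\in Q$, we build such a chain that keeps its solution feasible and has drift at least $\Delta_{x,\rho}$.
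3. **Mixing the answers (Section 3.3).** The ellipsoid method selects polynomially many pairs whose answers support an exact lottery.

Appendix A gives a warmup version on product spaces, where the second step is immediate.

### 3.1 Restarted walks

Consider a continuous-time Markov chain on a finite set $\Omega$ with rates $q(a,b)$. We say that it *forgets within $J$ jumps*, for an integer $J\ge1$, if there is a time $t$ with two properties:

- the distributions at time $t$ from any two starting states have total variation distance at most $1/4$;
- from every starting state, the expected number of jumps up to time $t$ is at most $J$.

A *probe* for a function $\varphi$ on $\Omega$ is a pair of maps $\Delta\colon\Omega\to\mathbb R$ and $\nu\colon\Omega\to\Omega$ such that

$$\sum_b q(a,b)\big[\min\{\varphi(b),\varphi(\nu(a))\}-\varphi(a)\big]\ge\Delta(a)\qquad\text{for all }a\in\Omega.\tag{3}$$

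The simplest probe takes $\nu(a)$ to be the best neighbor of $a$, and $\Delta(a)$ to be the drift $\sum_bq(a,b)[\varphi(b)-\varphi(a)]$.

**Theorem 3.1.** *Suppose that the chain forgets within $J$ jumps, that $\varphi$ is $B$-bit, and that $(\Delta,\nu)$ is a probe for $\varphi$. Given a state $a_0$, Algorithm 1 returns a state $a$ with $\Delta(a)\le0$ and $\varphi(a)\ge\varphi(a_0)$. The expected number of walks is at most $4B+7$.*

**Algorithm 1: Restarted-Walk**

```
c ← a₀
repeat                                  (each repetition is one "walk")
    X₀ ← c
    for i = 0, 1, ..., 64J
        if φ(Xᵢ) ≥ φ(a₀) and Δ(Xᵢ) ≤ 0, return Xᵢ
        c ← a state of largest value among c, Xᵢ and ν(Xᵢ)
        draw Xᵢ₊₁ with probability proportional to q(Xᵢ, ·)
            (stay at Xᵢ if all these rates are zero)
```

The proof is in Appendix B.1, and the idea is as follows. Suppose that the incumbent $c$ lies at height $H$ above the chain's typical value. Because the chain forgets $c$, the walk soon falls back to that typical value. But a process with positive drift cannot almost always fall by $H$ unless it has room to rise by $H$. So, with constant probability, the walk either meets a state with $\Delta\le0$ or sees a state of height $2H$. The height can double only $B$ times. The map $\nu$ ensures that the algorithm sees large upward jumps even when it is unlikely to take them.

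Restarting from the best state is in the spirit of "go with the winners" [3]. Here, though, the goal is a state of non-positive drift, and it may be found on the way down.

### 3.2 The pool chain

**Theorem 3.2.** *Let $f$ be a $B$-bit submodular function and $S_0$ a feasible set. Given a rational $(x,\rho)\in Q$, one can find a feasible $S$ with $\Delta_{x,\rho}(S)\le0$ and $f(S)\ge f(S_0)$, using $O(Bnk\log 2k)$ expected queries and expected polynomial time.*

The formula for $\Delta_{x,\rho}$ asks that an absent element $u$ enter at rate $x_u$, and that a present element $v$ leave at rate $1-x_v+\rho_v$. Independent clocks with these rates would violate the constraint. We therefore use states $(Y,S)$, where $Y$ is a *pool* of exactly $k$ elements and $S\subseteq Y$ is the solution. Put $y=\mathbf 1-x$ and

$$D(Y)=x(\mathcal N\setminus Y)=y(Y).$$

The transitions are as follows. Here and below, a rate with numerator zero is zero.

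| Transition | Condition | New state | Rate |
|---|---|---|---|
| Swap $(u,v)$ | $u\notin Y,\ v\in Y$ | $(Y-v+u,\ S-v+u)$ | $x_uy_v/D(Y)$ |
| Activate $u$ | $u\in Y\setminus S$ | $(Y,\ S+u)$ | $x_u$ |
| Deactivate $v$ | $v\in S$ | $(Y,\ S-v)$ | $\rho_v$ |

When $0<x_u<1$ for all $u$, the pool is reversible with respect to Sampford's sampling design [18], although we do not use this fact. What we need is that the chain forgets within $O(k\log 2k)$ jumps, however unbalanced $x$ and $\rho$ are. Appendix B.2 proves this and derives Theorem 3.2.

### 3.3 Exact guarantee

**Theorem 3.3 (Exact guide).** *Let $f$ be a $B$-bit submodular function given by a value oracle, and let $S_0$ be feasible. There is an always-correct randomized algorithm, with expected running time $\mathrm{poly}(n,B)$, that outputs at most $2n+1$ feasible sets together with rational probabilities. Each set has value at least $f(S_0)$. If $S$ is drawn from this lottery, then for every feasible $T$ and every element $v$,*

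$$\mathbb E\Big[\sum_{u\in T\setminus S}\partial_uf(S)\Big]\le\mathbb E\Big[\sum_{u\in S\setminus T}\partial_uf(S)\Big],\qquad \mathbb E\big[\mathbf 1[v\in S]\,\partial_vf(S)\big]\ge0.\tag{4}$$

*Consequently, for every feasible $T$,*

$$\mathbb E[f(S\cup T)+f(S\cap T)]\le2\,\mathbb E[f(S)],\qquad \mathbb E[f(S\cap T)]\le\mathbb E[f(S)].\tag{5}$$

We use the argument of [15, 17] in the following form.

**Lemma 3.4.** *Let $P$ be an explicitly given non-empty rational polyhedron. Let $\{\ell_a\}$ be a finite family of affine functions whose coefficients are integers of at most $\beta$ bits. Suppose that a subroutine, given a rational $p\in P$, returns an index $a$ with $\ell_a(p)\le0$, along with the coefficients of $\ell_a$. Then one can compute a distribution over the returned indices with $\mathbb E[\ell_a(p)]\le0$ for all $p\in P$. The number of calls, the size of their inputs and the remaining work are polynomial in $\beta$ and the description of $P$.*

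*Proof.* Write $P=\{p:Ap\le b\}$ and $\ell_a(p)=\langle c_a,p\rangle+e_a$. Consider

$$\Pi=\{(z,\alpha):\alpha\ge1,\ Az\le\alpha b,\ \langle c_a,z\rangle+\alpha e_a\ge1\text{ for all }a\}.$$

Every rational point can be separated from $\Pi$. Either it violates $\alpha\ge1$ or $Az\le\alpha b$, or the subroutine applied to $z/\alpha$ returns a violated constraint.

Emptiness of a polyhedron whose inequalities have bounded encoding length can be decided in oracle-polynomial time from a strong separation oracle [13, Theorem 6.4.1]. Run this algorithm, and let $\mathcal L$ be the set of indices returned. Let $\Pi'$ be defined like $\Pi$, using only the indices in $\mathcal L$. The same execution is valid for $\Pi'$, so $\Pi'$ is empty.

If some $p\in P$ had $\ell_a(p)>0$ for all $a\in\mathcal L$, then $(\alpha p,\alpha)$ would lie in $\Pi'$ for large $\alpha$. Hence the explicit linear program

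$$\max\{\gamma: p\in P,\ \gamma\le\ell_a(p)\text{ for all }a\in\mathcal L\}$$

is feasible and has value at most $0$. The optimal dual multipliers of the constraints $\gamma\le\ell_a(p)$ form the required distribution. ∎

*Proof of Theorem 3.3.* Apply Lemma 3.4 to $P=Q$ and the functions $(x,\rho)\mapsto\Delta_{x,\rho}(S)$, indexed by the feasible sets with $f(S)\ge f(S_0)$. Their coefficients have $O(B+\log n)$ bits, and Theorem 3.2 supplies the subroutine. We obtain a lottery with $\mathbb E[\Delta_{x,\rho}(S)]\le0$ on all of $Q$.

Taking $\rho=0$ and $x$ to be the indicator of $T$, padded with dummies, gives the first inequality of (4). Letting $\rho_v\to\infty$ gives the second. Together with (2), these imply (5).

Finally, (4) depends only on the expectations of the $2n$ quantities $\mathbf 1[u\in S]\partial_uf(S)$ and $\mathbf 1[u\notin S]\partial_uf(S)$, where $u$ ranges over the original elements. The constructive form of Carathéodory's theorem preserves these expectations while reducing the support to at most $2n+1$ sets. ∎

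## 4 Consequences and limits

### 4.1 Real-valued objectives

**Corollary 4.1.** *For every non-negative submodular $f$ and $\varepsilon\in(0,1)$, one can find a lottery over at most $2n+1$ feasible sets that satisfies (1) in expectation for every feasible $T$. The expected number of queries and arithmetic operations is $\mathrm{poly}(n,\log\frac1\varepsilon)$.*

*Proof.* Let $S_0$ be the best set of size at most one, and let $M=f(S_0)$. Then $f\le(n+1)M$, so we may assume $M>0$. Set $\eta=\varepsilon M/(8n^2)$ and

$$\hat f(S)=\lfloor f(S)/\eta\rfloor+|S|(n-|S|).$$

Rounding changes each second difference by less than $2$, and the last term contributes $-2$ to each. Thus $\hat f$ is submodular and $O(\log(2n/\varepsilon))$-bit. Moreover, $|\eta\hat f-f|\le\varepsilon M/8$.

Apply Theorem 3.3 to $\hat f$ and $S_0$. Both inequalities of (5) then hold for $f$ with additive error at most $\varepsilon M/2$. Every set of the lottery has $f(S)\ge3M/4$, so this error is at most $\varepsilon\,\mathbb E[f(S)]$. ∎

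### 4.2 A single set is exponentially harder

**Theorem 4.2.** *Let $n=4m$, $k=2m+1$ and $\varepsilon\ge0$, and suppose that*

$$L=\Big\lfloor\min\Big\{\frac1{2\varepsilon n^3},\ 2^{n/8-1}\Big\}\Big\rfloor\ge2,$$

*where $1/0=\infty$. For every randomized algorithm making at most $L-2$ queries, there is an $O(n)$-bit submodular function on which it outputs an $\varepsilon$-guide with probability at most $1/4$.*

The proof, in Appendix B.3, combines two known devices: a hidden path [2], and confinement to two middle layers as in [5]. The theorem concerns guides that work for all $T$, which is what the test of [19] certifies. It makes no claim about a set required to satisfy (1) only for an optimal $T$.

### 4.3 Exact optimization

**Corollary 4.3.** *Let $f$ be $B$-bit and submodular. Suppose that some optimal solution $O$ satisfies*

$$\sum_{u\in O\setminus S}\partial_uf(S)>\sum_{v\in S\setminus O}\partial_vf(S)$$

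*for every feasible non-optimal $S$. Then an optimal solution can be found in expected time $\mathrm{poly}(n,B)$.*

*Proof.* By (4) with $T=O$, some set of the lottery violates the strict inequality, and is therefore optimal. Return the best set of the lottery. ∎

By (2), the hypothesis holds whenever $f(S\cup O)+f(S\cap O)>2f(S)$ for all feasible non-optimal $S$. The margin may be exponentially small relative to $f(O)$. The corollary is a value-oracle counterpart of the algorithm for variational inequalities under the Minty condition [4]. It would not suffice to assume that every non-optimal set has an improving insertion or deletion, because the instances of Theorem 4.2 have that property.

## 5 Conclusion

The inequalities that guided algorithms take from local search can be met exactly, in polynomial time, by a small lottery. Meeting them with one set takes exponentially many queries. We leave two questions open. The first is whether Theorem 3.3 extends to every matroid, for which a suitable replacement of the pool chain would suffice. The second is whether submodularity allows a number of queries independent of $B$.

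## References

[1] V. Aggarwal and Y. Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545, 2026.

[2] D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, 1983.

[3] D. Aldous and U. Vazirani. "Go with the winners" algorithms. *FOCS*, 1994.

[4] I. Anagnostides, G. Farina, T. Sandholm and B. H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. Preprint, 2025.

[5] M. Babaioff, S. Dobzinski and S. Oren. Combinatorial auctions with endowment effect. arXiv:1805.10913, 2018.

[6] R. Bubley and M. Dyer. Path coupling: a technique for proving rapid mixing in Markov chains. *FOCS*, 1997.

[7] N. Buchbinder and M. Feldman. Constrained submodular maximization via a nonsymmetric technique. *Mathematics of Operations Research*, 2019.

[8] N. Buchbinder and M. Feldman. Constrained submodular maximization via new bounds for DR-submodular functions. arXiv:2311.01129, 2023.

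[9] N. Buchbinder, M. Feldman, J. Naor and R. Schwartz. Submodular maximization with cardinality constraints. *SODA*, 2014.

[10] S. Chen, Y. Gao, K. Lin, X. Sun and J. Zhang. Deterministic algorithm for non-monotone submodular maximization under matroid and knapsack constraints. arXiv:2603.11996, 2026.

[11] Y. Chen, A. Nath, C. Peng and A. Kuhnle. Discretely beyond $1/e$: guided combinatorial algorithms for submodular maximization. arXiv:2405.05202, 2024.

[12] M. Feldman and A. Kuhnle. Stronger hardness for submodular maximization subject to a matroid constraint. arXiv:2610.07387, 2026.

[13] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[14] S. Hart and N. Nisan. The query complexity of correlated equilibria. *Games and Economic Behavior*, 2018.

[15] A. X. Jiang and K. Leyton-Brown. Polynomial-time computation of exact correlated equilibrium in compact games. *Games and Economic Behavior*, 2015.

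[16] U. Nadav and T. Roughgarden. The limits of smoothness: a primal-dual framework for price of anarchy bounds. *WINE*, 2010.

[17] C. H. Papadimitriou and T. Roughgarden. Computing correlated equilibria in multi-player games. *Journal of the ACM*, 2008.

[18] M. R. Sampford. On sampling without replacement with unequal probabilities of selection. *Biometrika*, 1967.

[19] M. Tukan, L. Mualem and M. Feldman. Practical 0.385-approximation for submodular maximization subject to a cardinality constraint. arXiv:2405.13994, 2024.

[20] B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer and T. Sandholm. Expected variational inequalities. *ICML*, 2025.

## Appendix A. A warmup: arbitrary functions on product spaces

**Theorem A.1.** *Let $\Phi$ be any $B$-bit function on $[m]^n$, given by a value oracle. In expected time $\mathrm{poly}(n,m,B)$, one can compute a lottery over $s\in[m]^n$ such that*

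$$\sum_{i=1}^n\mathbb E\big[\Phi(w_i,s_{-i})-\Phi(s)\big]\le0\qquad\text{for every }w\in[m]^n.$$

*Proof.* Given distributions $x_1,\dots,x_n$ on $[m]$, resample each coordinate $i$ from $x_i$ at rate $1$. By time $\ln(4n)$, all coordinates have been resampled with probability at least $3/4$. Hence the chain forgets within $\lceil n\ln(4n)\rceil$ jumps. Its drift is

$$\Delta_x(s)=\sum_i\sum_b x_i(b)\,[\Phi(b,s_{-i})-\Phi(s)].$$

Theorem 3.1, with the best-neighbor probe, finds $s$ with $\Delta_x(s)\le0$. The drift is linear in $x$, so Lemma 3.4 applies to the product of simplices. ∎

For an exact potential game with potential $\Phi$, this lottery is an exact average coarse correlated equilibrium in the sense of [16]. It controls the sum of the players' regrets, rather than each regret separately.

## Appendix B. Proofs of the technical theorems

### B.1 Proof of Theorem 3.1

Let $t$ be the time in the definition of forgetting. Let $\theta_0$ be an integer median of $\varphi$ at time $t$, for some fixed starting state. From any start, each of the sets $\{\varphi\le\theta_0\}$ and $\{\varphi\ge\theta_0\}$ has probability at least $1/4$ at time $t$. A given one of them is therefore missed at all of the times $t,2t,\dots,8t$ with probability at most $(3/4)^8<1/8$.

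The expected number of jumps by time $8t$ is at most $8J$, so more than $64J$ jumps occur with probability at most $1/8$. Regard each walk as sampled in full, even if the algorithm returns before its end. We have shown:

$(*)$ From every start, a walk visits $\{\varphi\le\theta_0\}$ with probability at least $3/4$. The same holds for $\{\varphi\ge\theta_0\}$.

Put $\theta=\max\{\theta_0,\varphi(a_0)\}$. The value $\varphi(c)$ never decreases. By $(*)$, after at most $4/3$ walks in expectation, the algorithm has returned or $\varphi(c)\ge\theta$. By (3), $\Delta(c)>0$ implies $\varphi(\nu(c))>\varphi(c)$. So one further walk either returns or makes $\varphi(c)\ge\theta+1$.

Now consider a walk that starts with $H=\varphi(c)-\theta\ge1$, and let $h=\theta+2H$. Call a state $a$ *low* if $\varphi(a)\le\theta$. Call it *good* if it is not low and

$$\Delta(a)\le0\quad\text{or}\quad\max\{\varphi(a),\varphi(\nu(a))\}\ge h.$$

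If the walk visits a good state, then the algorithm returns or $\varphi(c)-\theta$ at least doubles. Let $\sigma$ be the first index at which the walk is low or good, with $\sigma=64J$ if there is none.

For $i<\sigma$ we have $\Delta(X_i)>0$, $\varphi(X_i)<h$ and $\varphi(\nu(X_i))<h$. Hence (3) gives

$$\mathbb E\big[\min\{\varphi(X_{i+1}),h\}\mid X_0,\dots,X_i\big]\ge\varphi(X_i)=\min\{\varphi(X_i),h\}.$$

Thus $Z_i=\min\{\varphi(X_{\min\{i,\sigma\}}),h\}-\theta$ is a submartingale. It starts at $H$, never exceeds $2H$, and ends at a non-positive value if $X_\sigma$ is low. Therefore

$$H\le\mathbb E[Z_{64J}]\le2H\cdot\Pr[X_\sigma\text{ is not low}].$$

By $(*)$, the probability that $X_\sigma$ is neither low nor good is at most $1/4$. So $X_\sigma$ is good with probability at least $1/2-1/4=1/4$.

Since $1\le H\le2^B$, at most $B$ doublings occur. The expected number of walks is at most $4/3+1+4(B+1)<4B+7$. ∎

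### B.2 Proof of Theorem 3.2

The pool is a Markov chain by itself. We analyze it by coupling adjacent states, as in path coupling [6].

**Lemma B.1.** *Two copies of the pool that differ by one swap can be coupled so that they merge in expected time less than $10$. Until they merge, they always differ by one swap.*

*Proof.* Write the pools as $Y=C+a$ and $Y'=C+b$, naming them so that $\delta=x_a-x_b\ge0$. Let $A=\mathcal N\setminus(C+a+b)$, and put

$$D=D(Y)=x(A)+x_b=y(C)+y_a,\qquad D'=D(Y')=D+\delta.$$

For $u\in A$ and $v\in C$, use the following joint moves. A pair lists the entering element first.

| | Swap in $Y$ | Swap in $Y'$ | Rate | New symmetric difference |
|---|---|---|---|---|
| 1 | $(u,v)$ | $(u,v)$ | $x_uy_v/D'$ | $\{a,b\}$ |
| 2 | $(u,v)$ | $(u,b)$ | $x_uy_v\delta/(DD')$ | $\{a,v\}$ |
| 3 | none | $(a,v)$ | $x(A)y_v\delta/(DD')$ | $\{v,b\}$ |
| 4 | $(u,a)$ | $(u,b)$ | $x_uy_a/D$ | empty |
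| 5 | $(b,v)$ | $(a,v)$ | $x_by_v/D$ | empty |
| 6 | $(b,a)$ | none | $x_by_a/D$ | empty |
| 7 | none | $(a,b)$ | $x_ay_b/D'$ | empty |

If $D>0$, both copies have the correct rates, because

$$\frac1{D'}+\frac\delta{DD'}=\frac1D,\qquad \frac{y(C)\delta}{DD'}+\frac{y_a}D=\frac{y_b}{D'},\qquad \frac{x(A)\delta}{DD'}+\frac{x_b}D=\frac{x_a}{D'}.$$

If $D=0$, then $x$ is the indicator of $Y$. Only move 7 occurs, at rate $1$, which is again correct.

For a fixed $v$, moves 2 and 3 have the same total rate $r_v=x(A)y_v\delta/(DD')$. Let $r=\sum_{v\in C}r_v$, and note that $r\le\delta\le1$. Let $\kappa$ be the total rate of moves 4–7, and put $\mu=\max\{y_a,x_b\}$.

Every move that removes $a$ from $Y$ or inserts $b$ into $Y$ merges the copies. Also, $a$ enters $Y'$ at rate $x_a\ge\delta$, and it does so only through moves 3, 5 and 7. Since $y_a+x_b=1-\delta$, we get

$$\kappa\ge\mu\ge\frac{1-\delta}2,\qquad\kappa+r\ge\delta.$$

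Define the potential $W=3+|x_a-x_b|$ before the copies merge, and $W=0$ afterwards. For every $v$, we have $|x_a-x_v|+|x_v-x_b|\le\delta+2\mu$. The drift of $W$ is therefore at most

$$-\kappa(3+\delta)+r(2\mu-\delta)\le-\kappa-\delta(\kappa+r)\le-\frac{1-\delta}2-\delta^2\le-\frac7{16},$$

where the first inequality uses $r\mu\le\kappa$. Since $0\le W\le4$, the expected merging time is at most $64/7<10$. ∎

**Lemma B.2.** *The chain on pairs $(Y,S)$ forgets within $J=43kj$ jumps, where $j=\lceil\log_2(8k)\rceil$.*

*Proof.* By Lemma B.1 and Markov's inequality, applied on successive intervals of length $20$, adjacent pools are still unmerged at time $20j$ with probability at most $2^{-j}$. Any two pools are joined by at most $k$ swaps. Their distributions at time $20j$ are thus within total variation distance $k2^{-j}\le1/8$. Couple two copies of the full chain so that their pools agree at that time with probability at least $7/8$.

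Once the pools agree, use the same swaps and the same activation and deactivation clocks in both copies. No new disagreement between the solutions arises. A disagreement at $u$ disappears when $u$ is activated or leaves the pool, which happens at total rate $x_u+y_u=1$. After further time $j$, some disagreement survives with probability at most $ke^{-j}\le1/8$. The distance at time $t=21j$ is therefore at most $1/4$.

Swaps and activations have total rate $x(\mathcal N\setminus S)\le k$. The number of deactivations is at most $k$ plus the number of swaps and activations, regardless of $\rho$. Hence the expected number of jumps by time $t$ is at most $k+2kt\le43kj$. ∎

*Proof of Theorem 3.2.* Let $\varphi(Y,S)=f(S)$. For a transition that changes $S$ into $S'$, define its *linear gain* as

$$\sum_{u\in S'\setminus S}\partial_uf(S)-\sum_{v\in S\setminus S'}\partial_vf(S).$$

For a single insertion or deletion, this equals $f(S')-f(S)$. If $u$ replaces $v\in S$, submodularity gives

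$$f(S-v+u)-f(S)=\partial_uf(S-v)-\partial_vf(S)\ge\partial_uf(S)-\partial_vf(S).$$

So the true gain is always at least the linear gain.

Let $\nu(a)$ be the target of a positive-rate transition from $a$ with the largest linear gain, or $a$ itself if there is no such transition. For every positive-rate transition from $a$ to $b$, the quantity $\min\{\varphi(b),\varphi(\nu(a))\}-\varphi(a)$ is at least the linear gain of that transition.

Each $u\notin S$ enters $S$ at total rate $x_u$, and each $v\in S$ leaves at total rate $y_v+\rho_v$. The rate-weighted sum of the linear gains is therefore exactly $\Delta_{x,\rho}(S)$. Thus $\Delta(Y,S)=\Delta_{x,\rho}(S)$ and $\nu$ form a probe.

Run Algorithm 1 from $(Y_0,S_0)$, where $Y_0\supseteq S_0$ is any pool. By Theorem 3.1 and Lemma B.2, it takes $O(Bk\log2k)$ steps in expectation. Each step uses $O(n)$ queries, since the marginals at $S$ determine both $\Delta$ and $\nu$. The transition probabilities are rationals of polynomial size, so they can be sampled exactly in expected polynomial time. ∎

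### B.3 Proof of Theorem 4.2

**The instance.** Split $\mathcal N$ into blocks $E_0$ and $E_1$, each of size $2m$. For $0\le i\le L$, let $R_i$ be an $m$-subset of $E_{i\bmod2}$. The sets $R_0$ and $R_1$ are fixed, and the others are independent and uniform. Put $V_i=R_{i-1}\cup R_i$.

Define a path from $V_1$ to $V_L$. For $1\le i<L$, its segment $i$ turns $V_i$ into $V_{i+1}$ by alternately inserting an element of $R_{i+1}\setminus R_{i-1}$ and deleting an element of $R_{i-1}\setminus R_{i+1}$, each in increasing order. All sets on the path have size $2m$ or $2m+1$.

If the path visits $S$, let $g(S)$ be the last position at which it does so, counting from $0$. Otherwise, let $g(S)=-|S\triangle V_1|$. Then $|g|\le G:=2mL$. Define

$$f(S)=g(S)+2G\big[n^2-(|S|-2m)(|S|-2m-1)\big].$$

The second differences of $g$ are at most $4G$, and those of the other term equal $-4G$. Hence $f$ is submodular. Its values are integers with $0\le f<2n^3L$, so it is $O(n)$-bit and $\varepsilon f<1$.

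**Only $V_L$ can be a guide.** Every feasible $S\ne V_L$ can be changed by one element into a feasible $T$ with $f(T)\ge f(S)+1$:

- If $|S|<2m$, any insertion gains at least $4G-2G$.
- If $S$ is on the path, take the set that follows its last visit.
- Otherwise, insert an element of $V_1\setminus S$ if $|S|=2m$, and delete an element of $S\setminus V_1$ if $|S|=2m+1$.

Since one of $S$ and $T$ contains the other,

$$f(S\cup T)+f(S\cap T)=f(S)+f(T)\ge2f(S)+1>(2+\varepsilon)f(S).$$

**Finding $V_L$ is slow.** By averaging, it suffices to consider a deterministic algorithm on this random instance. Count its output as one more query, so that it makes at most $L-1$ queries.

Say that $S$ *touches* $i$ if $S\cap E_{i\bmod2}=R_i$. Every set of segment $i$ touches $i$, and $V_L$ touches $L$. Let $f_j$ be defined like $f$, with the same $G$, but using only the first $j$ segments. It depends only on $R_0,\dots,R_{j+1}$, and it agrees with $f$ on every set that touches no index above $j$.

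Consider the execution in which query $j$ is answered by $f_j$. In it, query $j$ depends only on $R_0,\dots,R_j$. It therefore touches an index above $j$ with probability at most $L/\binom{2m}m\le L2^{-m}$. With probability at least $1-L^22^{-m}\ge3/4$, this happens for no $j$. In that case, the execution coincides with the true one, and its output is not $V_L$. ∎
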